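# A Tower Lower Bound for the Numerical Implementation of Kolmogorov's Superpositions

Claude

*Autonomous unpublished manuscript*

**Abstract**—*This paper bounds from below the size of the output layer in Sprecher's version $f(\mathbf x)=\sum_{q=0}^m\Phi_q\circ\xi(\mathbf x_q)$ of Kolmogorov's superpositions. We take Köppen's corrected inner function, $n\ge2$ variables, fixed $m\ge2n$ and base $\gamma\ge m+2$, and any weights $\alpha_1=1$, $0<\alpha_p<1$ $(p\geq 2)$, Sprecher's among them. Let $f$ be any nonconstant Lipschitz function, for example $f(\mathbf x)=x_1$. If bounded functions $\Phi_q$ reproduce $f$ with uniform error $\epsilon$, then the number of monotone pieces in one of them is at least a tower of twos of height $\ln(1/\epsilon)/\ln m-O(1)$, regardless of how they are computed. For almost all such weights, a variant of Sprecher's iteration attains the height $\ln(1/\epsilon)/\ln((m+1-n)/n)+O(1)$. For those weights the best modulus of continuity of the outer functions in an exact representation of $f$ is $\exp(-\Theta(\log^*(1/h)))$. We also show that with arbitrary continuous, strictly increasing singular inner functions of the $n\ge2$ variables, continuous outer functions of bounded variation represent no nonconstant Lipschitz function.*

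**Keywords**—Superpositions, Kolmogorov, Lower bounds, Outer functions, Modulus of continuity, Singular functions.

## 1. INTRODUCTION

Fix integers $n\ge2$, $m\ge2n$ and $\gamma\ge m+2$, put $a=[\gamma(\gamma-1)]^{-1}$, and let $\mathcal E^n=[0,1]^n$. We study the superpositions

$$
S\Phi(\mathbf x)=\sum_{q=0}^m\Phi_q\circ\xi_q(\mathbf x),\qquad
\xi_q(\mathbf x)=\xi(\mathbf x_q)=\sum_{p=1}^n\alpha_p\psi(x_p+qa),
\tag{1}
$$

introduced by Sprecher (1996, 1997) to make the theorem of Kolmogorov (1957) computable. Köppen (2002) found that the original $\psi$ is neither continuous nor monotone and proposed a correction. We use the corrected function, in the form given by Braun and Griebel (2009) and recalled in Section 2. Throughout, $\alpha_1=1$ and $0<\alpha_p<1$ for $p\ge2$. This includes Sprecher's weights $\alpha_p=\sum_{r\ge1}\gamma^{-(p-1)\beta(r)}$, where $\beta(r)=(n^r-1)/(n-1)$.

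Sprecher (1997) computes the functions $\Phi_q$ by an iteration whose $r$th step tabulates the current residual on a grid of mesh $\gamma^{-k_r}$. The error decreases geometrically in $r$, but the ranks $k_r$ depend on $f$ and are not estimated. The method is offered there as a starting point for adaptive ones. We ask how much any other method could save while keeping the hidden layer $\xi_0,\dots,\xi_m$.

We show that for every nonconstant Lipschitz $f$, accuracy $\epsilon$ requires outer functions whose number of monotone pieces is a tower of exponentials of height proportional to $\ln(1/\epsilon)$ (Theorem 1). For almost all weights, the iteration itself, slightly modified, attains such a tower (Theorem 2). For these weights, therefore, only the constant factor in the height can be improved.

The closest earlier result is Theorem 4 of Sprecher (1997), by which outer functions with bounded derivatives represent no nonconstant continuously differentiable function. Girosi and Poggio (1989) objected to Kolmogorov networks because their constituent functions are not smooth. Entropy estimates (Lorentz, 1966) give lower bounds for the worst member of a smoothness class, but for Lipschitz classes these are powers of $1/\epsilon$. Montanelli and Yang (2020) bound the Lipschitz constants of Sprecher's iterates from above in terms of the $k_r$, and obtain network bounds for targets on which the $k_r$ are restricted. Kůrková (1992), Demb and Sprecher (2021) and Song et al. (2025) avoid the iteration by letting the number of summands grow, and Schmidt-Hieber (2021) obtains regular outer functions from a discontinuous inner one. These works give no lower bound on the size of the output layer of eqn (1) for an individual target.

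The lower bound comes from the same feature that makes the iteration converge: where one translate of $\psi$ is steep, all the others are nearly constant. An increment of $\Phi_q$ over an interval of length $h$ can be placed where $\xi_q$ is steep and $f$ hardly changes. One of the other $m$ summands must then cancel an $m$th part of it, over an interval of length about $\exp(-h^{-c})$. That increment must be cancelled in turn, and so on.

## 2. INCREMENTS OF $\psi$

Put $u_k=\gamma^{-\beta(k)}$, so that $u_1=1/\gamma\le1/6$ and $u_{k+1}=u_k^n/\gamma$. A *cell of rank* $k\ge1$ is an interval $[d,d+\gamma^{-k}]$ with $d\in\gamma^{-k}\mathbb Z$. The *rise* of an interval is the increment of $\psi$ over it. Köppen's recursion can be stated as follows.

**DEFINITION 1**

Let $\psi(0)=0$, and give each cell of rank 1 the rise $1/\gamma$. Of the $\gamma$ cells of rank $k+1$ in a cell of rank $k$, the first $\gamma-2$ have rise $u_{k+1}$, and the last two share the remaining rise equally.

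With $\delta_k=\frac{\gamma-2}{\gamma-1}\gamma^{-k}$, we divide each cell into its *plateau* $[d,d+\delta_k]$ and its *ramp* $[d+\delta_k,d+\gamma^{-k}]$. We also set

$$
e_k=(\gamma-2)\sum_{r>k}u_r,\qquad \vartheta=\frac{\ln2}{\ln\gamma}.
$$

**LEMMA 1**

(i) *A cell of rank $k$ has rise between $u_k$ and $2^{-k}$, and each of its subcells of rank $k+1$ has at most half its rise. Thus $\psi$ extends to an increasing homeomorphism of $\mathbb R$ of class $\mathrm{Lip}\,\vartheta$.*

(ii) *Every plateau of rank $k$ has rise $e_k$. Moreover, $u_{k+1}\le e_k\le u_k^2$ and $e_{k+1}\le u_{k+1}e_k$.*

(iii) *For $\ell\ge k$, a ramp of rank $k$ is an alternating succession of ramps of rank $\ell$, each of rise at least $2^{-\ell}u_k$, and plateaus of rise at most $e_{k+1}$.*

(iv) *If $|\psi(s)-\psi(s')|\le w\le1/\gamma$, then $|s-s'|\le2\gamma/\log_\gamma(1/w)$.*

*Proof*

Statement (i) follows by induction from $\gamma u_{k+1}\le u_k$.

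Since $\delta_k=(\gamma-2)\gamma^{-k-1}+\delta_{k+1}$, a plateau of rank $k$ consists of $\gamma-2$ cells of rise $u_{k+1}$ followed by a plateau of rank $k+1$. Its rise is therefore $e_k$. The inequalities in (ii) follow from $u_{k+1}\le e_k\le\gamma u_{k+1}=u_k^n$.

By the same identity, a ramp of rank $k$ consists of two ramps of rank $k+1$ with equal rises, separated by a plateau of rank $k+1$. Repeating this division gives $2^{\ell-k}$ ramps of rank $\ell$ with equal rises. The plateaus between them have total rise at most

$$
\sum_{i>k}2^{i-k-1}e_i\le2e_{k+1}\le e_k.
$$

The ramps thus share a rise of at least $u_k-2e_k\ge u_k/2$, which gives (iii).

For (iv), choose $i$ with $u_{i+1}<w\le u_i$. An interval longer than $2\gamma^{-i}$ has rise greater than $u_i$, so $|s-s'|\le2\gamma^{-i}$. On the other hand, $\log_\gamma(1/w)<\beta(i+1)\le\gamma^{i+1}$. ■

Write $\psi_q(s)=\psi(s+qa)$. The translates by $-qa$ of cells, plateaus and ramps are called *$q$-cells*, *$q$-plateaus* and *$q$-ramps*. Lemma 1 applies to them with $\psi_q$ in place of $\psi$. The next lemma restates Sprecher's observation that the gaps of different families do not meet.

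**LEMMA 2**

*If $q\ne q'$, every $q$-ramp of rank $k$ lies in a $q'$-plateau of rank $k$. In particular, $\psi_{q'}$ increases by at most $e_k$ on it.*

*Proof*

Multiply by $\gamma^k$ and reduce modulo 1. The ramps become one of $\gamma-1$ equal arcs of the circle, and the plateaus become the union of the others. Since $\gamma^ka\equiv1/(\gamma-1)\pmod1$, translation by $(q'-q)a$ moves each arc by $q'-q$ places. Finally, $0<|q'-q|\le\gamma-2$. ■

## 3. THE COST OF IMPLEMENTING $\Phi_q$

We write $\|\cdot\|$ for the uniform norm, $|\cdot|$ for the maximum norm of a vector, and $\omega(g;h)$ for the modulus of continuity of $g$. Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(r+1)=2^{\operatorname{tow}(r)}$. For real $s$, put $\operatorname{tow}(s)=\operatorname{tow}(\max(0,\lfloor s\rfloor))$. Let $\log^*T$ be the least integer $r\ge0$ with $\operatorname{tow}(r)\ge T$.

**DEFINITION 2**

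A function on an interval is *$B$-monotone* if its domain can be partitioned into at most $B$ intervals on each of which it is monotone. Continuity is not required. We denote by $B(f,\epsilon)$ the least $B$ for which there are bounded $B$-monotone functions $\Phi_q$ on $\xi_q(\mathcal E^n)$ with $\|f-S\Phi\|\le\epsilon$. If there is no such $B$, then $B(f,\epsilon)=\infty$.

**NOTE**

The constants $c,C>0$ below may depend on $f$, $n$, $m$, $\gamma$ and the weights. They do not depend on $\epsilon$ or $h$, or on the functions $\Phi_q$.

**THEOREM 1**

*Let $f:\mathcal E^n\to\mathbb R$ be nonconstant, with $\omega(f;\delta)=o(\delta^{\vartheta})$ as $\delta\to0$. This holds, in particular, for every nonconstant Lipschitz function.*

(a) *For $0<\epsilon<1$,*

$$
B(f,\epsilon)\ \ge\ \operatorname{tow}\!\left(\frac{\ln(1/\epsilon)}{\ln m}-C\right).
$$

(b) *If $f=S\Phi$, then for $0<h<1$,*

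$$
\max_q\omega(\Phi_q;h)\ \ge\ c\,m^{-\log^*(1/h)}.
$$

For the upper bound we need the images of different boxes to be disjoint. A *$q$-box of rank $k$* is a product of $n$ $q$-plateaus of rank $k$, each meeting $[0,1]$. Its image under $\xi_q$ is an interval of length at most $ne_k$, whose left endpoint is one of the numbers

$$
\sum_{p=1}^n\alpha_p\psi(d_p),\qquad d_1,\dots,d_n\in\gamma^{-k}\mathbb Z\cap[0,2).
\tag{2}
$$

**DEFINITION 3**

The weights are *separating* if, for all large $k$, the numbers (2) belonging to distinct vectors $(d_p)$ differ by at least $(n+1)e_k$.

The following is the iteration of Sprecher (1997) with two changes. The ranks are prescribed, and the factor $1/(m+1)$ is replaced by $1/(m+1-n)$. For $m=2n$ this is the factor used in the proof of Lorentz (1966).

### The Iteration with Prescribed Ranks

Assume that the weights are separating. Choose a large $k_0$, put $k_{r+1}=\gamma^{k_r}$ and $f_0=f$, and repeat these steps for $r=0,1,2,\dots$

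I. In each $q$-box $Q$ of rank $k_r$, choose a point $\mathbf x_Q\in\mathcal E^n$.

II. Let $\Phi_q^r=f_r(\mathbf x_Q)/(m+1-n)$ on $\xi_q(Q)$. Interpolate linearly between these intervals, and continue by constants beyond the first and the last.

III. Put $f_{r+1}=f_r-S\Phi^r$.

**THEOREM 2**

*Almost every $(\alpha_2,\dots,\alpha_n)\in(0,1)^{n-1}$ gives separating weights. Suppose the weights are separating and $f$ is Hölder continuous with some positive exponent. Put $\lambda=(m+1-n)/n>1$.*

(a) *For $0<\epsilon<1$,*

$$
B(f,\epsilon)\ \le\ \operatorname{tow}\!\left(\frac{\ln(1/\epsilon)}{\ln\lambda}+C\right),
$$

*and continuous piecewise linear functions $\Phi_q$ with at most this many linear pieces suffice.*

(b) *There is a representation $f=S\Phi$ with $\omega(\Phi_q;h)\le C\lambda^{-\log^*(1/h)}$ for all $q$ and $0<h<1$.*

## 4. ARGUMENTS AND PROOFS

We begin with two lemmas on the geometry of the hidden layer. In both, $\xi_q$ is regarded as a function on $\mathbb R^n$, and $K$ and $j_*$ are sufficiently large constants depending only on $n$, $\gamma$ and $\alpha_2$. The first lemma says that a short interval of values of $\xi_q$ can be traversed while the other $\xi_{q'}$ hardly move.

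**LEMMA 3**

*Let $\ell\ge j\ge j_*$. Suppose that $t\le\xi_q(\mathbf x)\le t'$ and $0<t'-t\le2^{-\ell}u_j$. Then there are points $\mathbf z,\mathbf z'$ within distance $K/j$ of $\mathbf x$ such that*

$$
\xi_q(\mathbf z)=t,\qquad \xi_q(\mathbf z')=t',\qquad |\mathbf z-\mathbf z'|\le\gamma^{-\ell},
$$

*and $0<\xi_{q'}(\mathbf z')-\xi_{q'}(\mathbf z)\le e_\ell$ for every $q'\ne q$.*

*Proof*

Take a $q$-cell of rank $j$ containing $x_1$. By Lemma 1(iii), it contains a $q$-ramp $G$ of rank $\ell$ with rise at least $t'-t$. Choose $z_1<z_1'$ in $G$ with $\psi_q(z_1')-\psi_q(z_1)=t'-t$. Put $z_p=z_p'=x_p$ for $p\ge3$, and determine $z_2=z_2'$ from the equation $\xi_q(\mathbf z)=t$. Then

$$
\alpha_2|\psi_q(z_2)-\psi_q(x_2)|\le(t'-t)+2^{-j}\le2^{1-j},
$$

so $|z_2-x_2|\le K/j$ by Lemma 1(iv). The points $z_1,z_1'$ are within $\gamma^{-j}$ of $x_1$. The last assertion follows from Lemma 2. ■

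The second lemma produces many such traversals, which each of the other summands sees at different arguments.

**LEMMA 4**

*Let $i\ge j_*$. Suppose that $t\le\xi_q(\mathbf x)\le t'$ and $0<t'-t\le e_{i+1}$. Then there are $\gamma^i$ pairs $\mathbf z_\nu,\mathbf z_\nu'$ within distance $K/i$ of $\mathbf x$ such that*

$$
\xi_q(\mathbf z_\nu)=t,\qquad \xi_q(\mathbf z'_\nu)=t',\qquad |\mathbf z_\nu-\mathbf z'_\nu|\le\gamma^{-4i}.
$$

*For each $q'\ne q$, the intervals $[\xi_{q'}(\mathbf z_\nu),\xi_{q'}(\mathbf z'_\nu)]$ are pairwise disjoint and lie in a single interval of length $e_{2i+1}$.*

*Proof*

Write $\alpha=\alpha_2<1$. The coordinates with $p\ge3$ will stay equal to $x_p$. Let $F$ be the plateau of a $q$-cell of rank $i$ containing $x_1$. For $s\in F$, define $w(s)$ by

$$
\psi_q(s)+\alpha w(s)+\sum_{p\ge3}\alpha_p\psi_q(x_p)=t.
$$

The interval $W=w(F)$ has length $e_i/\alpha$. For large $i$ this is less than $2^{-4i}u_i$, because $e_i\le u_i^2$ and $\beta(i)\ge2^i-1$.

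The $\psi_q$-images of the $q$-plateaus and $q$-ramps of rank $i$ cover the line alternately. Since $W$ is too short to contain the image of a ramp, it meets the image of at most one plateau. Hence $W$ contains an interval $W'$ of length at least $(e_i/\alpha-e_i)/2$ that lies in the image of one ramp of rank $i$.

Apply the same argument to the subdivision of this ramp in Lemma 1(iii), with $\ell=4i$. We obtain an interval $W''\subset W'$ of length at least $(|W'|-e_{i+1})/2$ that lies in the image of one $q$-ramp $G$ of rank $4i$.

Remove a piece of length $e_{i+1}/\alpha$ from the right end of $W''$, and let $X\subset F$ be the preimage under $w$ of what remains. For every $s\in X$, both $w(s)$ and $w(s)+(t'-t)/\alpha$ belong to $\psi_q(G)$. For large $i$, the increment of $\psi_q$ on the interval $X$ is at least

$$
\tfrac14(1-\alpha)e_i-2e_{i+1}\ \ge\ \tfrac15(1-\alpha)e_i.
\tag{3}
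$$

Recall that $F$ consists of $\gamma-2$ cells of rank $i+1$ and rise $u_{i+1}$, followed by a plateau of rise $e_{i+1}$. By Lemma 1(i), a subinterval of $F$ of length at most $\gamma^{-2i-1}$ has rise at most

$$
2^{1-i}u_{i+1}+e_{i+1}=o(e_i).
$$

In view of (3), $X$ is longer than $\gamma^{-2i-1}$. It therefore contains a $q$-ramp $X'$ of rank $2i+2$. This ramp is longer than $\gamma^{-2i-3}$, so we can choose $\gamma^i$ points $s_\nu\in X'$ at successive distances $2\gamma^{-4i}$.

Determine $y_\nu<y'_\nu$ in $G$ by

$$
\psi_q(y_\nu)=w(s_\nu),\qquad \psi_q(y'_\nu)=w(s_\nu)+(t'-t)/\alpha,
$$

and put $\mathbf z_\nu=(s_\nu,y_\nu,x_3,\dots,x_n)$ and $\mathbf z'_\nu=(s_\nu,y'_\nu,x_3,\dots,x_n)$. These points give the values $t,t'$ and are within $\gamma^{-4i}$ of each other. For $y=y_\nu$ or $y'_\nu$ we have $\alpha|\psi_q(y)-\psi_q(x_2)|\le2^{-i}+e_{i+1}$. Thus Lemma 1(iv) gives the distance bound $K/i$.

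Now let $q'\ne q$. By Lemma 2, the $\nu$th interval lies in

$$
b+\psi_{q'}(s_\nu)+[0,e_{4i}],
$$

where $b$ does not depend on $\nu$. Between consecutive points $s_\nu$ there is a $q'$-cell of rank $4i$, so the values $\psi_{q'}(s_\nu)$ are at least $u_{4i}>e_{4i}$ apart. The intervals are therefore disjoint. By Lemma 2 applied to $X'$, they lie in one interval of length $e_{2i+2}+e_{4i}\le e_{2i+1}$. ■

*Proof of Theorem 1*

Let $\|f-S\Phi\|\le\epsilon$, where $\epsilon\ge0$. We say that $\Phi$ has an *$(s,h)$-swing at* $\mathbf x\in\mathcal E^n$ if, for some $q$, there are $t<t'$ in $\xi_q(\mathcal E^n)$ with

$$
t\le\xi_q(\mathbf x)\le t',\qquad t'-t\le h,\qquad |\Phi_q(t')-\Phi_q(t)|\ge s.
$$

If $\mathbf z,\mathbf z'\in\mathcal E^n$ satisfy $\xi_q(\mathbf z)=t$ and $\xi_q(\mathbf z')=t'$, then subtracting the values of eqn (1) at these points gives

$$
\max_{q'\ne q}\big|\Phi_{q'}\circ\xi_{q'}(\mathbf z')-\Phi_{q'}\circ\xi_{q'}(\mathbf z)\big|
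\ \ge\ \frac{s-\omega(f;|\mathbf z-\mathbf z'|)-2\epsilon}{m}.
\tag{4}
$$

**Step 1. A first swing.** Choose two interior points at which the values of $f$ differ by $D>0$. Let $\rho>0$ be the distance from the segment joining them to the boundary of $\mathcal E^n$.

If $\epsilon\le D/4$, some $\Phi_q\circ\xi_q$ changes by at least $D/(2m+2)$ between these points. The corresponding interval of values of $\xi_q$ has length at most $n$, and each of its values is attained on the segment. For $0<h\le1$, divide it into at most $2n/h$ parts of length at most $h$. This gives a $(c_0h,h)$-swing at a point of the segment, where

$$
c_0=\frac{D}{4n(m+1)}.
$$

**Step 2. Constants.** Fix $j\ge j_*$ with $K/j\le\rho/4$. For an integer $\ell_0>j$, put

$$
\ell_{r+1}=2^{\ell_r},\qquad h_0=2^{-\ell_0}u_j,\qquad s_0=c_0h_0.
$$

We choose $\ell_0$ so large that

$$
\frac{2K}{\ell_0-1}\le\frac\rho4,\qquad
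\frac{\gamma^{\ell-1}}{5m^2}\ge2^\ell\quad(\ell\ge\ell_0),\qquad
\sum_{r\ge0}m^r\omega(f;\gamma^{-\ell_r})\le\frac{s_0}{8m}.
\tag{5}
$$

The last requirement can be met because $\omega(f;\gamma^{-\ell})=o(2^{-\ell})$, while $\sum_rm^r2^{-\ell_r}\le2^{1-\ell_0}$ for large $\ell_0$. None of these constants depends on $\Phi$ or $\epsilon$.

Note that $\ell_r\ge\operatorname{tow}(r)$. Since $u_\ell\le4^{-(2^\ell-1)}\le2^{-2^\ell}$, we also have

$$
e_{\ell_r}\le u_{\ell_r}^2\le2^{-\ell_{r+1}}u_{\ell_r}.
\tag{6}
$$

**Step 3. The chain of swings.** Let $r\ge1$, and suppose that

$$
\epsilon\le s_0m^{-r}/16.
\tag{7}
$$

Define $s_{\nu+1}=(s_\nu-\omega(f;\gamma^{-\ell_\nu})-2\epsilon)/m$. By (5) and (7), for $\nu\le r$,

$$
m^\nu s_\nu=s_0-\sum_{\mu<\nu}m^\mu\big(\omega(f;\gamma^{-\ell_\mu})+2\epsilon\big)\ge s_0/2.
$$

Condition (7) implies $\epsilon\le D/4$, so Step 1 supplies an $(s_0,h_0)$-swing. Lemma 3 with the ranks $j,\ell_0$, followed by (4), turns it into an $(s_1,e_{\ell_0})$-swing.

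Suppose that we have an $(s_\nu,e_{\ell_{\nu-1}})$-swing with $1\le\nu<r$. By (6), Lemma 3 applies with the ranks $\ell_{\nu-1},\ell_\nu$. Together with (4), it gives an $(s_{\nu+1},e_{\ell_\nu})$-swing.

The total displacement is at most $K/j+\sum_\nu K/\ell_\nu\le\rho/2$, so all the points used belong to $\mathcal E^n$. We conclude that

$$
\Phi\ \text{ has an }\ \big(s_0m^{-r}/2,\ e_{\ell_{r-1}}\big)\text{-swing}
\tag{8}
$$

at a point whose distance from the boundary is at least $\rho/2$.

If $\epsilon=0$, this holds for every $r\geq1$. Take $r=\log^*(1/h)$. Then (6) gives $e_{\ell_{r-1}}\le2^{-\ell_r}\le h$, and (b) follows.

**Step 4. Counting monotone pieces.** Keep assumption (7), and put $s=s_0m^{-r}/2$ and $i=\ell_{r-1}-1$. Then (8) is an $(s,e_{i+1})$-swing. Since $4i\ge\ell_{r-1}$, conditions (5) and (7) give

$$
\omega(f;\gamma^{-4i})+2\epsilon\le s/2.
\tag{9}
$$

Apply (4) to each of the $\gamma^i$ pairs in Lemma 4. One index $q'$ must serve for at least $\gamma^i/m$ of them. Hence:

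> $(\ast)$ Some $\Phi_{q'}$ changes by at least $s/(2m)$ across each of at least $\gamma^i/m$ disjoint closed intervals, all lying in an interval of length $e_{2i+1}$.

Suppose now that every $\Phi_q$ is bounded and $B$-monotone, with $B\le\gamma^i/(5m^2)$. At most $B-1$ of the intervals in $(\ast)$ meet more than one monotone piece of $\Phi_{q'}$. Thus one piece contains at least

$$
\frac{\gamma^i}{mB}-1\ge4m
$$

of them. On this piece the increments have the same sign, so $\Phi_{q'}$ changes by at least $2s$ across the convex hull of these intervals. We have obtained a $(2s,e_{2i+1})$-swing at one of the points $\mathbf z_\nu$.

Both (9) and the assumption on $B$ remain true when $(s,i)$ is replaced by $(2s,2i)$. The argument can therefore be repeated indefinitely. The further displacement is at most $\sum_{\mu\ge0}K/(2^\mu i)\le\rho/4$, so we never leave $\mathcal E^n$. This produces swings of size $2^\mu s$ for all $\mu$, contrary to the boundedness of the $\Phi_q$.

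It follows from (5) that

$$
B>\frac{\gamma^{\ell_{r-1}-1}}{5m^2}\ge\ell_r\ge\operatorname{tow}(r).
$$

Taking the largest $r$ allowed by (7) proves (a). If (7) allows no $r\ge1$, then (a) is trivial for a suitable $C$. ■

*Proof of Theorem 2*

**Separation.** Consider two distinct vectors $(d_p),(d'_p)$ in (2). Each difference $\psi(d_p)-\psi(d'_p)$ is either zero or at least $u_k$ in absolute value.

If only the first difference is nonzero, the two sums differ by at least $u_k\ge(n+1)e_k$. Otherwise, Fubini's theorem shows that the weights for which the sums differ by less than $(n+1)e_k$ form a set of measure at most

$$
2(n+1)e_k/u_k\le2(n+1)u_k.
$$

There are at most $(2\gamma^k)^{2n}$ pairs of vectors, and $\sum_k\gamma^{2nk}u_k<\infty$. The Borel–Cantelli lemma gives the first assertion.

**One iteration.** For separating weights and large $k_0$, the images of distinct $q$-boxes of rank $k_r$ are at least $e_{k_r}$ apart. Thus Step II is well defined, and

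$$
\|\Phi_q^r\|\le\frac{\|f_r\|}{m+1-n},\qquad
\operatorname{Lip}(\Phi_q^r)\le\frac{2\|f_r\|}{e_{k_r}}.
\tag{10}
$$

By Lemma 2, each coordinate of a point $\mathbf x\in\mathcal E^n$ lies outside the $q$-plateaus of rank $k_r$ for at most one $q$. So the number $b$ of indices $q$ for which $\mathbf x$ lies in no $q$-box is at most $n$.

For each of the other $m+1-b$ indices, $(m+1-n)\Phi^r_q\circ\xi_q(\mathbf x)$ is within $\omega(f_r;\gamma^{-k_r})$ of $f_r(\mathbf x)$. Consequently,

$$
|f_{r+1}(\mathbf x)|
\le\frac{(n-b)+b}{m+1-n}\|f_r\|+2\omega(f_r;\gamma^{-k_r})
=\frac{\|f_r\|}{\lambda}+2\omega(f_r;\gamma^{-k_r}).
\tag{11}
$$

**Convergence.** Put $L=\|f\|+4\lambda$. We claim that, if $k_0$ is large, then for all $r$,

$$
\|f_r\|\le L\lambda^{-r},\qquad \omega(f_r;\gamma^{-k_r})\le(2\lambda)^{-r}.
\tag{12}
$$

For $r=0$ this is clear. Assume it for all indices below $r$. Multiplying (11) by the appropriate powers of $\lambda$ and summing gives the first inequality.

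For the second, use (10), the bound $\omega(\xi_q;\gamma^{-k})\le2n2^{-k}$, and $e_k\ge u_{k+1}$. They yield

$$
\omega(f_r;\gamma^{-k_r})\le\omega(f;\gamma^{-k_r})+4n(m+1)Lr\,2^{-k_r}\gamma^{\beta(k_{r-1}+1)}.
$$

Because $\gamma>n$, we have $\beta(k+1)=o(\gamma^k)$. As $f$ is Hölder continuous, the right side is at most $C'r2^{-\kappa k_r}$, where $C',\kappa>0$ do not depend on $r$ or on the large integer $k_0$. Since $k_r\ge2^rk_0$, this proves (12).

**Size and continuity.** The numbers $T_r=2k_r\log_2\gamma$ satisfy $T_{r+1}\le2^{T_r}$. Hence $k_{r+1}\le\operatorname{tow}(r+C_1)$ for some integer $C_1$.

The partial sums $\sum_{r<R}\Phi_q^r$ give an error of at most $L\lambda^{-R}$. For large $k_0$, the number of linear pieces in each is at most

$$
1+2R(2\gamma^{k_{R-1}})^n=1+2R(2k_R)^n\le k_{R+1}.
$$

Taking $R=\lceil\ln(L/\epsilon)/\ln\lambda\rceil$ proves (a).

By (10) and (12), the series $\Phi_q=\sum_r\Phi_q^r$ converge uniformly, and $S\Phi=f$. For every $R\ge1$ and large $k_0$,

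$$
\omega(\Phi_q;h)\le\frac{2LR}{e_{k_{R-1}}}\,h+C\lambda^{-R}
\le\lambda^{-R}(k_{R+1}h+C).
$$

Choose $R=\log^*(1/h)-C_1-1$, so that $k_{R+1}h<1$. This proves (b) when $R\ge1$. In the remaining range, (b) follows from the boundedness of $\Phi_q$. ■

## 5. NOTES ON THE OUTPUT LAYER

i) Theorem 1(a) applies to step tables, splines of bounded degree, polynomials, and rational functions without poles on the range, with arbitrarily large coefficients and freely chosen knots. It also applies when each $\Phi_q$ is a ReLU network of any depth. A network with one input and $P$ neurons has at most $2^P$ linear pieces, so the height of the tower drops by at most one.

In the algorithm of Sprecher (1997), run with the corrected $\psi$ and a piecewise linear sigmoid, all iterations of rank at most $k$ together use $O(\gamma^{nk})$ breakpoints. The largest rank needed for accuracy $\epsilon$ is therefore also a tower of height at least $\ln(1/\epsilon)/\ln m-O(1)$. No adaptive choice of ranks, sample points or tabulated values avoids this.

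ii) Following Kůrková (1992), Sprecher observes that additional summands can take the place of iterations. For separating weights and nonconstant Lipschitz $f$, the two theorems measure this exchange:

$$
\frac1{\ln m}
\le\liminf_{\epsilon\to0}\frac{\log^*B(f,\epsilon)}{\ln(1/\epsilon)}
\le\limsup_{\epsilon\to0}\frac{\log^*B(f,\epsilon)}{\ln(1/\epsilon)}
\le\frac1{\ln((m+1-n)/n)}.
$$

For fixed $n$, the ratio of the two outer bounds tends to 1 as $m\to\infty$. We have not determined the exact constant for fixed $m$.

iii) The hypothesis $\omega(f;\delta)=o(\delta^\vartheta)$ in Theorem 1 cannot be weakened to $O(\delta^\vartheta)$. The function $f=\xi_0$ belongs to $\mathrm{Lip}\,\vartheta$ and is represented by $\Phi_0(y)=y$, with all other $\Phi_q=0$. Thus the Hölder exponent $\ln2/\ln\gamma$ of the inner function is exactly the threshold above which every nonconstant target incurs the tower.

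iv) Theorem 1 includes Sprecher's particular weights. We have neither used nor verified a separation property for those weights, and Theorem 2 applies to them only subject to Definition 3. Both theorems concern the hidden layer of eqn (1) with fixed $m$. They make no assertion about other inner functions, or about schemes in which $m$ grows as $\epsilon$ decreases.

## 6. NOTES ON SUPERPOSITIONS WITH $\Phi_q$ OF BOUNDED VARIATION

Sprecher (1997, Section 6) singles out bounded variation as a necessary condition for a summand to have bounded partial derivatives, and asks which classes of outer functions produce differentiable $f$. For the hidden layer of eqn (1), even variation of higher order is excluded. Recall that the variation of order $P\geq1$ of a function is the supremum of $\sum|\Phi(t'_\nu)-\Phi(t_\nu)|^P$ over finite families of nonoverlapping intervals $[t_\nu,t'_\nu]$.

**COROLLARY 1**

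*If $f$ satisfies the hypotheses of Theorem 1 and $f=S\Phi$, then one of the functions $\Phi_q$ has infinite variation of every order $P\ge1$.*

*Proof*

With $\epsilon=0$, statement $(\ast)$ holds for every $r$, and some index $q'$ occurs for infinitely many $r$. For those $r$, the variation of order $P$ of $\Phi_{q'}$ is at least

$$
m^{-1}\gamma^{\ell_{r-1}-1}\big(s_0m^{-r-1}/4\big)^P,
$$

which tends to infinity. ■

For $P=1$ and Lipschitz targets, the obstruction does not depend on the particular construction. The next theorem extends the conclusion of Sprecher's Theorem 4 from bounded derivatives to bounded variation, for arbitrary strictly increasing singular inner functions.

**THEOREM 3**

*Let $n\ge2$. Let the functions $\psi_{pq}$ be continuous and strictly increasing on $[0,1]$, with derivative zero almost everywhere, and let the functions $\Phi_q$ be continuous and of bounded variation. If the finite sum*

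$$
f(\mathbf x)=\sum_q\Phi_q\Big(\sum_{p=1}^n\psi_{pq}(x_p)\Big)
$$

*is absolutely continuous on every segment parallel to a coordinate axis, in particular if it is Lipschitz, then $f$ is constant.*

*Proof*

Let $\varphi$ be one of the inner functions, and let $\Phi$ be bounded, continuous and nondecreasing on $\mathbb R$, with total increase $V$. We first show that, for a residual set of $t$, the function $F_t(s)=\Phi(\varphi(s)+t)$ has derivative zero almost everywhere.

Since $\varphi$ is singular, there are finite unions $A_j\subset[0,1]$ of disjoint closed intervals with $|A_j|>1-1/j$ and $|\varphi(A_j)|<1/j$. Let $g_j(t)$ be the sum of the increments of $F_t$ over the components of $A_j$. Then $g_j$ is continuous and nonnegative, and

$$
\int_{\mathbb R}g_j(t)\,dt=V|\varphi(A_j)|\le V/j.
$$

Each set $O_k=\bigcup_{j\ge k}\{t:g_j(t)<1/k\}$ is therefore open and dense. If $t\in\bigcap_kO_k$, then $\int_{A_j}F_t'\le g_j(t)\to0$ along a sequence $j\to\infty$. Since $|A_j|\to1$, it follows that $F_t'=0$ almost everywhere.

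Now write each $\Phi_q$ as a difference of two such functions $\Phi$, and take $\varphi=\psi_{1q}$. The continuous map

$$
(x_2,\dots,x_n)\mapsto\sum_{p\ge2}\psi_{pq}(x_p)
$$

sends nonempty open sets onto sets with nonempty interior. Preimages of dense open sets are thus dense and open.

By Baire's theorem, for a dense set of $(x_2,\dots,x_n)$ every summand has derivative zero in $x_1$ almost everywhere. On the corresponding segments $f$ is absolutely continuous, hence constant. By continuity, $f$ does not depend on $x_1$. The same argument applies to each of the other variables. ■

The second variable is essential here: for $n=1$, the identity function is $\varphi^{-1}\circ\varphi$, with a monotone outer function.

## MATHEMATICAL SYMBOLS

| Symbol | Meaning |
|---|---|
| $\psi_q(s)$ | the translate $\psi(s+qa)$ |
| $S\Phi$ | the superposition $\sum_q\Phi_q\circ\xi_q$ |
| $u_k$ | $\gamma^{-\beta(k)}$, the least rise of a cell of rank $k$ |
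| $e_k$ | the rise of a plateau of rank $k$ |
| $\vartheta$ | $\ln2/\ln\gamma$ |
| $\lambda$ | $(m+1-n)/n$ |
| $\omega(g;h)$ | the modulus of continuity of $g$ |
| $B(f,\epsilon)$ | the least number of monotone pieces per outer function for accuracy $\epsilon$ |
| $\operatorname{tow}$, $\log^*$ | the tower of twos and its inverse |
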